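# An accelerated decomposition–aggregation method for concave optimal control problems without nondegeneracy assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study solvable concave optimal control problems whose nonnegative controls are divided into blocks. The known optimality theorem for the decomposition–aggregation method requires uniformly positive aggregated controls and unique primal and dual solutions, and it gives no rate. We obtain a quantitative optimality criterion and an accelerated method without these hypotheses. Apart from continuity, regularity is assumed only along directions that preserve every block sum: there the Lagrangian must have curvature at most $L$, and the constraints must be $\kappa$-Lipschitz, uniformly on the control space. Each iteration solves one regularized aggregated problem exactly. After a start-up phase that is doubly logarithmic in the initial error, $k$ iterations reduce the objective gap plus $\Lambda$ times the constraint violation to $O(LR^2/k^2+\kappa\Lambda R/k)$, where $R$ bounds the initial distance to a solution. Both terms are sharp for deterministic black-box schemes. Faster rates follow under growth conditions.

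*Keywords:* Large-scale optimal control; Aggregation; Decomposition; Degeneracy; Accelerated methods

## 1. Introduction

The controls of a large system often fall into groups whose members act in similar ways. Iterative aggregation [22, 21, 13] uses this structure on two levels. The first level chooses the total of each group while the proportions within the groups, called weights, are held fixed. The second level revises the weights, one group at a time. The loss caused by fixed weights was bounded by Zipkin [23].

Litvinchev [12] developed this approach for constrained optimal control. The value $\theta(\alpha)$ of the aggregated problem is not concave in the weights $\alpha$. His main result [12, Theorem 3.3] is that every stationary point of $\theta$ nevertheless yields an optimal control. The data must be smooth. In addition, for every $\alpha$ the aggregated problem and its dual must have unique, uniformly bounded solutions, and all aggregated controls must stay above a positive constant. Thus no group may ever be switched off. No convergence rate is given.

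Several later theories give rates for related problems.

* Under hidden convexity [7, 8], $\tilde O(\varepsilon^{-1})$ steps suffice for smooth problems and $\tilde O(\varepsilon^{-3})$ for weakly convex ones. The change of variables must have a Lipschitz inverse, which fails for the weights when a group total vanishes.
* For quasar-convex functions and their blockwise generalization there are bounds $\tilde O(\varepsilon^{-1/2})$ [14] and $\tilde O(\varepsilon^{-1})$ [5]. They need first-order information that depends regularly on the weights, which can fail when multipliers are not unique.
* Accelerated methods in the original variables [16, 2] converge as $O(k^{-2})+O(k^{-1})$. Their constants measure the objective and the constraints in all directions, so they gain nothing from aggregation.
* Closest to our aim, Beck [1] and Diakonikolas and Orecchia [4] showed that exact optimization over one set of variables removes its smoothness constant from the rate. The constraints in [1] are separable between the sets, and the accelerated result of [4] is unconstrained. Here nonnegativity couples the totals with the remaining variables, and eliminating the totals destroys smoothness (Example 5.1).

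We show that the smoothness constant of the totals can be removed despite this coupling, with acceleration and with degeneracy allowed. Call a change of the controls a *transfer* if it preserves every group total. We assume that the problem is concave, continuous and solvable, and that along transfers the Lagrangian has curvature at most $L$ and the constraints are $\kappa$-Lipschitz.

Under these assumptions, Theorem 3.2 replaces the stationarity criterion of [12] by an error bound. Our main result, Theorem 3.4, produces a control $u$ with
$$
J^*-J(u)+\Lambda\|G(u)_+\|\le \frac{10LR^2}{(k+1)^2}+\frac{4\kappa\Lambda R}{k+1}
$$
in $k+q$ iterations. Here $J$ is the objective, $G\le0$ are the constraints, $\Lambda$ is a penalty parameter, $R$ bounds the initial distance to a solution, and $q$ is doubly logarithmic in the initial error. The objective may be arbitrarily stiff, or nondifferentiable, in the totals. To our knowledge, no accelerated bound of this kind was known under nonnegativity constraints.

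Three restrictions should be noted. We count exact solutions of a *regularized* aggregated problem, which has as many controls as the one in [12]. The constants $L$ and $\kappa$ are global, which is an additional hypothesis when the dynamics or constraints are nonlinear. Finally, constraints other than nonnegativity and those on the totals hold only approximately during the iteration. One ordinary aggregated problem then restores exact feasibility, provided it has a solution and a multiplier of norm at most $\Lambda$.

We borrow smoothing from [16], acceleration by averaging with gradient predictions from [3, 11], and the idea of a gradient correction from [20]. The new step is Lemma 3.3, in which only the transfer component of the prediction error has to be paid for.

Section 2 states the problem. Section 3 contains the optimality criterion and the algorithm. Section 4 treats problems with growth conditions and problems with large blocks. Section 5 gives examples, including the lower bounds.

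## 2. Problem formulation

We write $(\cdot,\cdot)$ and $|\cdot|$ for the Euclidean product and norm, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for their Hilbert space counterparts. Pointwise relations hold almost everywhere.

A control $u\in H=L^2_n[0,T]$ consists of blocks $u_i(t)\in\mathbb R^{n_i}$, $i=1,\dots,I$. The aggregation operator $S:H\to L^2_I[0,T]$ is given by $(Su)_i=\sum_j u_i^j$. The original problem is
$$
J(u)=Q(x(T))+\int_0^T f(x,u,t)\,dt\to\max, \tag{2.1}
$$
$$
\dot x=A(t)x+b(u,t),\qquad x(0)=x_0, \tag{2.2}
$$
$$
v(x(T))\le0,\qquad p(x,u,t)\le0, \tag{2.3}
$$
$$
u\ge0,\qquad Su\in\mathcal U. \tag{2.4}
$$
Here $\mathcal U$ is a closed convex set of nonnegative functions. It may carry any constraints that involve only the totals. The formulation of [12] is the case where $\mathcal U$ is the whole nonnegative cone.

Let $K$ be the set defined by (2.4). After eliminating the state, (2.3) reads $G(u)\le0$. The values of $G$ lie in a product $Z$ of a Euclidean space and an $L^2$ space, with nonnegative cone $Z_+$. Put
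$$
\mathcal L(u,y)=J(u)-\langle y,G(u)\rangle .
$$
The transfers form the subspace $H_0=\ker S$. The orthogonal projection $\Pi$ onto $H_0$ subtracts from each block its mean. We measure distances in the norm
$$
\|u\|_S^2=\|\Pi u\|^2+4\|Su\|^2 .
$$

**Assumption 2.1.** (a) $J$ is continuous and concave on $H$, and $G$ is continuous and convex with respect to $Z_+$. The original problem has an optimal control $u^*$, with value $J^*$.

(b) For a given nonempty closed convex set $Y\subseteq Z_+$ there are $L>0$ and $\kappa\ge0$ such that
$$
2\mathcal L(u,y)-\mathcal L(u+h,y)-\mathcal L(u-h,y)\le L\|h\|^2,\qquad
\|G(u+h)-G(u)\|\le\kappa\|h\| \tag{2.5}
$$
for all $u\in H$, $y\in Y$ and $h\in H_0$.

**Remark 2.2.** For data bounded in $t$, (2.5) holds with $Y=Z_+$ if $b,v,p$ are affine and $f,Q$ have uniformly Lipschitz gradients. Adding to $J$ any continuous concave functional of $Su$ changes neither $L$ nor $\kappa$. Neither does a change of $\mathcal U$.

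Let $\Sigma_i$ be the unit simplex in $\mathbb R^{n_i}$, and let $\mathcal A$ be the set of measurable weights with $\alpha_i(t)\in\Sigma_i$. The disaggregated control $\alpha U$ has blocks $\alpha_iU_i$. Every $u\ge0$ equals $\alpha Su$ for some $\alpha\in\mathcal A$, which we call weights of $u$. The ordinary aggregated problem is
$$
\theta(\alpha)=\sup\{J(\alpha U):\ U\in\mathcal U,\ G(\alpha U)\le0\}. \tag{2.6}
$$
We do not assume that it is feasible for every $\alpha$.

An element $y\in Z_+$ is a *multiplier* of (2.6) if $\mathcal L(\alpha U,y)\le\theta(\alpha)$ for all $U\in\mathcal U$. It is a multiplier of the original problem if $\mathcal L(\cdot,y)\le J^*$ on $K$.

For $\sigma>0$ and $y_0\in Y$ define
$$
F(u)=\min_{y\in Y}\Big\{\mathcal L(u,y)+\frac{\|y-y_0\|^2}{2\sigma}\Big\},\qquad M=L+\sigma\kappa^2 . \tag{2.7}
$$
The functional $F$ is concave, and $F(u)\ge J(u)$ for every feasible $u$. If the constraints (2.3) are absent, we put $\kappa=0$, $F=J$ and $M=L$. Otherwise we take $\kappa>0$.

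The set of supergradients of $F$ at $u$ is denoted by $\partial F(u)$. For differentiable data the supergradient is $\nabla_u\mathcal L(u,y)$ at the minimizing $y$, and it is computed from the costate as in [12, (3.1)].

## 3. The optimality criterion and the algorithm

We first record what regularity along transfers implies for $F$.

**Lemma 3.1.** *Under Assumption 2.1, $F$ is continuous. For $u,u'\in H$, $\Delta\in\partial F(u)$, $\Delta'\in\partial F(u')$ and $h\in H_0$,*
$$
F(u+h)\ge F(u)+\langle\Delta,h\rangle-\tfrac M2\|h\|^2, \tag{3.1}
$$
$$
F(u')\le F(u)+\langle\Delta,u'-u\rangle-\tfrac1{2M}\|\Pi(\Delta'-\Delta)\|^2 . \tag{3.2}
$$

**Proof.** Let $\bar y$ be the minimizer in (2.7) at $u$. By strong convexity, the expression in braces is at least $F(u)+\|y-\bar y\|^2/(2\sigma)$ on $Y$. Add $\mathcal L(u',y)-\mathcal L(u,y)$ and minimize over $y$. This gives the left inequality in
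$$
-\tfrac\sigma2\|G(u')-G(u)\|^2\le F(u')-F(u)-\big[\mathcal L(u',\bar y)-\mathcal L(u,\bar y)\big]\le0 .
$$
The right inequality follows by using $y=\bar y$ in the definition of $F(u')$. Hence $F$ is continuous.

Taking $u'=u\pm h$ and using (2.5), we get $2F(u)-F(u+h)-F(u-h)\le M\|h\|^2$. Thus $\varphi(s)=F(u+sh)$ is concave, while $\varphi(s)+Ms^2\|h\|^2/2$ is convex. It follows that $\varphi$ is differentiable, that $\varphi'(0)=\langle\Delta,h\rangle$, and that (3.1) holds.

Now (3.1) at $u'$ and concavity at $u$ give
$$
F(u')\le F(u)+\langle\Delta,u'-u\rangle-\big[\langle\Delta'-\Delta,h\rangle-\tfrac M2\|h\|^2\big],\qquad h\in H_0. \tag{3.3}
$$
The choice $h=\Pi(\Delta'-\Delta)/M$ yields (3.2). $\square$

In (3.2) the difference $u'-u$ need not be a transfer. Since $F$ is continuous and concave, it has supergradients everywhere, and the usual sum and chain rules apply.

The weights will be adjusted by the following map. For $\xi\in H$ and $0\le V\in L^2_I[0,T]$, define $\alpha=W(\xi,V)$ separately for each $i$ and $t$:

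* if $V_i(t)>0$, then $\alpha_i(t)$ is the Euclidean projection of $\xi_i(t)/V_i(t)$ onto $\Sigma_i$;
* if $V_i(t)=0$, then $\alpha_i(t)$ is the vertex of $\Sigma_i$ corresponding to the first largest coordinate of $\xi_i(t)$.

In both cases $(\xi_i-V_i\alpha_i,\,a-\alpha_i)\le0$ for all $a\in\Sigma_i$. Let $a$ be the weights of a control $u'\ge0$, multiply by $(Su')_i$, sum and integrate. We obtain
$$
\langle\xi-\alpha V,\ u'-\alpha Su'\rangle\le0\qquad\text{for all }u'\ge0. \tag{3.4}
$$
Note that $u'-\alpha Su'$ is a transfer.

The next theorem bounds the error of a control by the gain from one adjustment of the weights followed by one aggregated optimization.

**Theorem 3.2.** *Let Assumption 2.1 hold. Take $u\in K$, $\Delta\in\partial F(u)$ and $\alpha=W(u+\Delta/M,\,Su)$. Suppose that $F(\alpha U)$ attains its maximum over $\mathcal U$ at $U^+$, as it does if $\mathcal U$ is bounded. Put $u^+=\alpha U^+$ and $\gamma=F(u^+)-F(u)$. Then $\gamma\ge0$, and:*

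(a) *$F(u')\le F(u^+)+2\sqrt{M\gamma}\,\|u'-\alpha Su'\|$ for all $u'\in K$.*

(b) *If $u$ is feasible and $\langle y_0,G(u)\rangle=0$, then*
$$
J^*-J(u)\le\gamma+\sqrt{8M\gamma}\,\|Su^*\| .
$$
*In particular, $\gamma=0$ implies that $u$ is optimal.*

(c) *If $u$ is optimal and $y_0$ is a multiplier of the original problem, then $\gamma=0$.*

**Proof.** Put $\tilde u=\alpha Su$ and $h=\tilde u-u\in H_0$, and choose $\tilde\Delta\in\partial F(\tilde u)$. Taking $u'=u$ in (3.4) gives $\langle\Delta,h\rangle\ge M\|h\|^2$. Hence, by (3.1),
$$
\gamma_1:=F(\tilde u)-F(u)\ge\tfrac M2\|h\|^2 .
$$
Adding the two instances of (3.2) for the pair $u,\tilde u$ gives $\|\Pi(\tilde\Delta-\Delta)\|^2\le-M\langle\tilde\Delta-\Delta,h\rangle$. Therefore
$$
\|\Pi(\tilde\Delta-\Delta)+Mh\|^2\le M^2\|h\|^2\le2M\gamma_1 .
$$

By optimality of $U^+$ there is $\Delta^+\in\partial F(u^+)$ with $\langle\Delta^+,\alpha(U-U^+)\rangle\le0$ for all $U\in\mathcal U$. So (3.2) gives
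$$
\gamma_2:=F(u^+)-F(\tilde u)\ge\tfrac1{2M}\|\Pi(\Delta^+-\tilde\Delta)\|^2 .
$$
Thus $\gamma=\gamma_1+\gamma_2\ge0$.

For $u'\in K$ put $h'=u'-\alpha Su'$. By concavity, optimality of $U^+$ and (3.4),
$$
F(u')-F(u^+)\le\langle\Delta^+,h'\rangle\le\langle\Delta^+-\Delta+Mh,\,h'\rangle\le\big(\sqrt{2M\gamma_1}+\sqrt{2M\gamma_2}\big)\|h'\| .
$$
This proves (a).

In (b) we have $F(u)=J(u)$ and $F(u^*)\ge J^*$. A unit simplex has diameter at most $\sqrt2$, so $\|u^*-\alpha Su^*\|\le\sqrt2\,\|Su^*\|$, and (a) applies. In (c) we have $F(u^+)\le\mathcal L(u^+,y_0)\le J^*\le F(u)$. $\square$

For problems satisfying Assumption 2.1, with $Y$ containing the aggregated multiplier, this includes [12, Theorem 3.3]. Indeed, let $u=\hat\alpha\hat U$ solve (2.6) with $\hat U>0$ and multiplier $y_0$, and take $\Delta=\nabla_u\mathcal L(u,y_0)$. Stationarity means that $\hat\alpha_i(t)$ maximizes $(\Delta_i(t),\cdot)$ on $\Sigma_i$. Then $\alpha=\hat\alpha$ and $F(\hat\alpha U)\le\mathcal L(\hat\alpha U,y_0)\le J(u)$, so $\gamma=0$.

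We now turn to the algorithm. From here on, fix $\Lambda>0$ and take
$$
Y=\{y\in Z_+:\|y\|\le\Lambda\},\qquad y_0=0 .
$$
If (2.3) is absent, put $\Lambda=0$; then $\sigma$ plays no role. The error of $u\in K$ is measured by
$$
E(u)=J^*-J(u)+\Lambda\|G(u)_+\| .
$$
Since $\min_Y\mathcal L(u,\cdot)=J(u)-\Lambda\|G(u)_+\|$, we have
$$
J^*-F(u)\le E(u)\le J^*-F(u)+\frac{\Lambda^2}{2\sigma}. \tag{3.5}
$$

Choose an integer $q\ge0$ and define, for $l\ge1$,
$$
B_0=4^{\,1-2^q},\qquad a_l=2\sqrt{B_{l-1}},\qquad B_l=B_{l-1}+a_l,\qquad \tau_l=\frac{a_l}{B_l},\qquad \eta_l=\frac{a_l}{8M}.
$$
The subscript $l$ always counts iterations. Start from $u_0\in K$, $\Delta_0\in\partial F(u_0)$, $w_0=\Pi u_0$ and $V_0=Su_0$. Iteration $l$ has three steps.

**(S1)** Compute the weights $\alpha_l=W(w_{l-1}+\eta_l\Delta_{l-1},\,V_{l-1})$.

**(S2)** Find the solution $U_l$ of the regularized aggregated problem
$$
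F\big((1-\tau_l)u_{l-1}+\tau_l\alpha_lU\big)-\frac{2\tau_l}{\eta_l}\|U-V_{l-1}\|^2\to\max,\qquad U\in\mathcal U. \tag{3.6}
$$
Put $u_l=(1-\tau_l)u_{l-1}+\tau_l\alpha_lU_l$. Take any $\Delta_l\in\partial F(u_l)$ that satisfies the optimality condition
$$
\eta_l\langle\Delta_l,\alpha_l(U-U_l)\rangle\le4\langle U_l-V_{l-1},\,U-U_l\rangle,\qquad U\in\mathcal U. \tag{3.7}
$$

**(S3)** Put
$$
w_l=\Pi\big(\alpha_lV_{l-1}+\eta_l(\Delta_l-\Delta_{l-1})\big),\qquad V_l=\big(U_l-\tfrac14\zeta_l\big)_+,
$$
where $\zeta_l$ has components $\zeta_{l,i}(t)=\big(\alpha_{l,i}(t),\,w_{l,i}(t)-w_{l-1,i}(t)\big)$.

The objective in (3.6) is continuous and strongly concave, so $U_l$ and $\Delta_l$ always exist. All $u_l$ lie in $K$. Problem (3.6) has $I$ controls, and its penalty term $F-J$ is a function of the single number $\|G_+\|^2$. Steps (S1) and (S3) split into independent computations for each block and each instant.

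The following inequality is the key to the analysis.

**Lemma 3.3.** *For $u\in K$ let $D_l=\|\Pi u-w_l\|^2+4\|Su-V_l\|^2$. Then*
$$
\eta_l\langle\Delta_l,u-\alpha_lU_l\rangle\le\tfrac12(D_{l-1}-D_l)+\eta_l^2\|\Pi(\Delta_l-\Delta_{l-1})\|^2 .
$$

**Proof.** Write $\alpha,\eta,\zeta$ for $\alpha_l,\eta_l,\zeta_l$, and $w,V$ for $w_{l-1},V_{l-1}$. Put
$$
r=\eta\,\Pi(\Delta_l-\Delta_{l-1}),\qquad c=\Pi(\alpha V)-w,\qquad d=w_l-w=c+r,
$$
$$
\delta=U_l-V,\qquad X=Su-V,\qquad h=u-\alpha Su .
$$
The elements $r,c,d,h$ are transfers. Also $\|\zeta\|\le\|d\|$, because $|\alpha_i(t)|\le1$.

By (S1) and (3.4), $\eta\langle\Delta_{l-1},h\rangle\le\langle c,h\rangle$. Since $h=u-\alpha V-\alpha X$, it follows that
$$
\eta\langle\Delta_l,h\rangle\le\langle d,h\rangle=\langle d,\Pi u-w\rangle-\langle d,c\rangle-\langle\zeta,X\rangle .
$$
Taking $U=Su$ in (3.7) gives $\eta\langle\Delta_l,\alpha(Su-U_l)\rangle\le4\langle\delta,X-\delta\rangle$. The sum of the two inequalities is
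$$
\eta\langle\Delta_l,u-\alpha U_l\rangle\le\langle d,\Pi u-w\rangle+4\langle\delta-\tfrac14\zeta,X\rangle-\langle d,c\rangle-4\|\delta\|^2 . \tag{3.8}
$$

Taking the positive part in (S3) does not increase the distance to $Su\ge0$. Expanding the squares, we therefore get
$$
\tfrac12(D_{l-1}-D_l)\ge\langle d,\Pi u-w\rangle+4\langle\delta-\tfrac14\zeta,X\rangle-\tfrac12\|d\|^2-2\|\delta-\tfrac14\zeta\|^2 . \tag{3.9}
$$

Subtract (3.9) from (3.8). Use $2\|\delta-\tfrac14\zeta\|^2\le4\|\delta\|^2+\tfrac14\|d\|^2$ and $\langle d,c\rangle=\|d\|^2-\langle d,r\rangle$. The result is
$$
\eta\langle\Delta_l,u-\alpha U_l\rangle-\tfrac12(D_{l-1}-D_l)\le\langle d,r\rangle-\tfrac14\|d\|^2\le\|r\|^2 .\qquad\square
$$

**Theorem 3.4.** *Let Assumption 2.1 hold. Let $R>0$ and $E_0\ge0$ satisfy $\|u^*-u_0\|_S\le R$ and $E(u_0)\le E_0$. For every $k\ge0$, the control $\bar u=u_{q+k}$ satisfies*
$$
E(\bar u)\le\frac{2B_0E_0+8(L+\sigma\kappa^2)R^2}{(k+1)^2}+\frac{\Lambda^2}{2\sigma}. \tag{3.10}
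$$
*If $\sigma=\Lambda(k+1)/(4\kappa R)$, or if (2.3) is absent, then*
$$
E(\bar u)\le\frac{2B_0E_0+8LR^2}{(k+1)^2}+\frac{4\kappa\Lambda R}{k+1}. \tag{3.11}
$$
*For $q=\lceil\log_2\log_4(4+4E_0/(LR^2))\rceil$, the first numerator in (3.11) is at most $10LR^2$. Moreover:*

(a) *If the original problem has a multiplier of norm at most $\Lambda/2$, then $|J^*-J(\bar u)|\le E(\bar u)$ and $\Lambda\|G(\bar u)_+\|\le2E(\bar u)$.*

(b) *Let $\bar\alpha$ be weights of $\bar u$. If (2.6) at $\bar\alpha$ has a solution $\bar U$ and a multiplier of norm at most $\Lambda$, then $\bar\alpha\bar U$ is feasible and $J^*-J(\bar\alpha\bar U)\le E(\bar u)$.*

**Proof.** Put $e_l=J^*-F(u_l)$. By concavity and (3.2),
$$
J^*\le F(u^*)\le F(u_l)+\langle\Delta_l,u^*-u_l\rangle,
$$
$$
F(u_{l-1})\le F(u_l)+\langle\Delta_l,u_{l-1}-u_l\rangle-\tfrac1{2M}\|\Pi(\Delta_l-\Delta_{l-1})\|^2 .
$$
Multiply these by $a_l$ and by $B_{l-1}=a_l^2/4$, respectively, and add. Since $B_lu_l=B_{l-1}u_{l-1}+a_l\alpha_lU_l$, we obtain
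$$
B_le_l-B_{l-1}e_{l-1}\le a_l\langle\Delta_l,u^*-\alpha_lU_l\rangle-\frac{a_l^2}{8M}\|\Pi(\Delta_l-\Delta_{l-1})\|^2 . \tag{3.12}
$$
Lemma 3.3 with $u=u^*$, multiplied by $8M$, bounds the right-hand side by $4M(D_{l-1}-D_l)$. We have $D_0\le R^2$, and $e_0\le E_0$ by (3.5). Summation gives
$$
B_le_l\le B_0E_0+4MR^2 . \tag{3.13}
$$

Next we estimate $B_l$. From $B_l\ge2\sqrt{B_{l-1}}$ we get by induction $B_l\ge4^{\,1-2^{q-l}}$ for $l\le q$. In particular $B_q\ge1$. For $B\ge1$ we have $B+2\sqrt B\ge(\sqrt B+1/\sqrt2)^2$. Hence $B_{q+k}\ge(k+1)^2/2$.

Now (3.13) and (3.5) give (3.10), and substituting $\sigma$ gives (3.11). The stated choice of $q$ ensures $B_0E_0\le LR^2$.

For (a), let $y^*$ be the multiplier. Then
$$
J(\bar u)-J^*\le\langle y^*,G(\bar u)\rangle\le\tfrac\Lambda2\|G(\bar u)_+\| .
$$
So $E(\bar u)\ge\frac\Lambda2\|G(\bar u)_+\|$, and both assertions follow.

For (b), let $\bar y$ be the multiplier. Since $\bar u=\bar\alpha S\bar u$ and $S\bar u\in\mathcal U$, we have $\theta(\bar\alpha)\ge\mathcal L(\bar u,\bar y)\ge J^*-E(\bar u)$. $\square$

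The estimates (3.10) and (3.11) need no constraint qualification. Part (b) needs a bounded multiplier at one choice of weights only, with no uniqueness and no positivity of $\bar U$. If all constraints other than $u\ge0$ involve only the totals, they can be placed in $\mathcal U$. Every iterate is then feasible and the error is $O(LR^2/k^2)$.

## 4. The method for particular classes of problems

We first consider problems whose error grows away from the set of optimal controls. Let $\operatorname{dist}(u)$ be the distance from $u$ to this set in the norm $\|\cdot\|_S$. Because (3.11) involves the initial distance, the standard restart argument (see [19]) applies.

**Theorem 4.1.** *Let Assumption 2.1 hold. Let $E(u_0)\le E_0$, $0<\varepsilon<E_0$ and $m=\lceil\log_2(E_0/\varepsilon)\rceil$. Suppose that $E(u)\ge\mu\operatorname{dist}(u)^s$ on $K$, with known $\mu>0$ and $s\in\{1,2\}$. Then the restarted method finds $u\in K$ with $E(u)\le\varepsilon$ in at most*
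$$
\Big(4+8\sqrt{L/\mu}\Big)m+\frac{55\,\kappa\Lambda}{\sqrt{\mu\varepsilon}}\quad\text{iterations if }s=2,
$$
$$
\Big(4+\frac{16\,\kappa\Lambda}{\mu}\Big)m+\frac{28\sqrt{LE_0}}{\mu}\quad\text{iterations if }s=1.
$$

**Proof.** Stage $j=0,\dots,m-1$ starts from a control with error at most $\varepsilon_j=2^{-j}E_0$. The set of optimal controls is closed and convex, so some optimal control lies within $R_j=(\varepsilon_j/\mu)^{1/s}$ of the starting point. Apply (3.11) with $q=0$ and
$$
k+1=\Big\lceil\max\big\{4,\ 8R_j\sqrt{L/\varepsilon_j},\ 16\kappa\Lambda R_j/\varepsilon_j\big\}\Big\rceil .
$$
The new error is at most $\varepsilon_j/8+\varepsilon_j/8+\varepsilon_j/4=\varepsilon_{j+1}$.

The length $k$ of the stage is at most the sum of the three numbers in braces. It remains to add over $j$, using $\sum_j\varepsilon_j^{-1/2}\le3.42\,\varepsilon^{-1/2}$ and $\sum_j\varepsilon_j^{1/2}\le3.42\,E_0^{1/2}$. $\square$

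In particular, if (2.3) is absent and $s=2$, convergence is linear and is governed by $\sqrt{L/\mu}$, where $L$ is the curvature along transfers only.

We next consider large blocks. Here it is useful to measure transfers by
$$
\|h\|_{(1)}^2=\sum_i\int_0^T\Big(\sum_j|h_i^j(t)|\Big)^2dt .
$$
Since $\|h\|_{(1)}\ge\|h\|$, the best constants in (2.5) can only decrease. Put $\bar n=\max\{2,n_1,\dots,n_I\}$ and $\operatorname{osc}z=\max_jz^j-\min_jz^j$.

We run one exponential weighting rule for each block and instant, as is done for the states of a decision process in [6]. The rule is AdaHedge [18] with predictions, as in [9]. Suppress $i$ and $t$, and put
$$
z_l=\sum_{l'=1}^l a_{l'}\Delta_{l'},\qquad r_l=a_l\operatorname{osc}(\Delta_l-\Delta_{l-1}),\qquad z_0=0,\qquad \nu_1=0 .
$$

**(S1′)** Take $\alpha_l^j$ proportional to $\exp\big((z_{l-1}+a_l\Delta_{l-1})^j/\nu_l\big)$. If $\nu_l=0$, put all the weight on the first largest coordinate of $z_{l-1}+a_l\Delta_{l-1}$.

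**(S2′)** Perform (S2) without the quadratic term, so that the right-hand side of (3.7) becomes zero.

**(S3′)** Put $\nu_{l+1}=\nu_l+d_l/\ln\bar n$, where $d_l=\min\{r_l,\,r_l^2/(8\nu_l)\}$, and $d_l=r_l$ if $\nu_l=0$.

Once $\Lambda$, $\sigma$ and $q$ are fixed, these steps use no constants of the problem.

**Theorem 4.2.** *Let $\mathcal U$ be bounded, and let Assumption 2.1 hold with $\|h\|_{(1)}$ in place of $\|h\|$. Then the conclusions of Theorem 3.4 hold for (S1′)–(S3′), with the condition on $R$ replaced by*
$$
R^2\ge2(4+\ln\bar n)\|Su^*\|^2 .
$$

**Proof.** The problem in (S2′) is solvable because $\mathcal U$ is weakly compact.

Fix $i$ and $t$. Let $\Psi_\nu(z)=\nu\ln\big(n_i^{-1}\sum_je^{z^j/\nu}\big)$ and $\Psi_0(z)=\max_jz^j$. This function is convex in $z$, is nonincreasing in $\nu$, vanishes at $z=0$, and is at least $\max_jz^j-\nu\ln\bar n$. The vector $\alpha_l$ is a subgradient of $\Psi_{\nu_l}$ at $z_{l-1}+a_l\Delta_{l-1}$.

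A centered random variable $\xi$ with range of length $r$ satisfies $\nu\ln\mathbb E e^{\xi/\nu}\le\min\{r,\,r^2/(8\nu)\}$, the second bound being Hoeffding's lemma. Hence
$$
\begin{aligned}
\Psi_{\nu_l}(z_l)&\le\Psi_{\nu_l}(z_{l-1}+a_l\Delta_{l-1})+a_l(\alpha_l,\Delta_l-\Delta_{l-1})+d_l\\
&\le\Psi_{\nu_l}(z_{l-1})+a_l(\alpha_l,\Delta_l)+d_l .
\end{aligned}
$$
For $\nu_l=0$ the first inequality is immediate. Also, since $\nu_l\ln\bar n=d_1+\dots+d_{l-1}$,
$$
\Big(\sum_ld_l\Big)^2=\sum_l\big(2\nu_ld_l\ln\bar n+d_l^2\big)\le\big(1+\tfrac14\ln\bar n\big)\sum_lr_l^2 .
$$
Summing over $l\le q+k$ and using monotonicity in $\nu$, we get
$$
\max_jz_{q+k}^j-\sum_la_l(\alpha_l,\Delta_l)\le2\sum_ld_l\le\Big((4+\ln\bar n)\sum_lr_l^2\Big)^{1/2}.
$$

Multiply by $(Su^*)_i(t)$, sum over $i$ and integrate. Put $\Gamma^2=\sum_l\sum_i\int_0^T r_l^2\,dt$. The optimality condition in (S2′) and the Cauchy–Schwarz inequality give
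$$
\sum_la_l\langle\Delta_l,u^*-\alpha_lU_l\rangle\le\sum_la_l\langle\Delta_l,u^*-\alpha_lSu^*\rangle\le R\Gamma/\sqrt2 .
$$

The proof of (3.3) is valid with the norm $\|\cdot\|_{(1)}$. Choose $h_i(t)$ to move the amount $\operatorname{osc}(\Delta_i'-\Delta_i)/(4M)$ from a smallest to a largest coordinate of $\Delta_i'-\Delta_i$. This yields (3.2) with the subtracted term replaced by
$$
\frac1{8M}\sum_i\int_0^T\operatorname{osc}^2(\Delta_i'-\Delta_i)\,dt .
$$
Summing the corresponding version of (3.12), we obtain
$$
B_{q+k}e_{q+k}\le B_0E_0+\frac{R\Gamma}{\sqrt2}-\frac{\Gamma^2}{32M}\le B_0E_0+4MR^2 .
$$
This is (3.13), and the rest of the proof of Theorem 3.4 is unchanged. $\square$

## 5. Examples

**5.1.** The positivity hypothesis cannot simply be deleted from [12, Theorem 3.3]. Take $T=1$, one block of two controls, $\mathcal U=\{0\le U\le1\}$ and
$$
J(u)=\int_0^1(u^1-3u^2)\,dt .
$$
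Then $J^*=1$ and
$$
0\le\theta(\alpha)=\int_0^1(4\alpha^1-3)_+\,dt\le4\|\alpha^1-\tfrac12\|^2 .
$$
So the equal weights are a stationary point of $\theta$, with value $0$ and aggregated control $U=0$. At $u=0$, the rule of Theorem 3.2 chooses $\alpha=(1,0)$, and $u^+$ is optimal.

With the same constraints, take instead $J(u)=-\int_0^1 Su\,dt$ and write $u=(U/2+w,\,U/2-w)$. Maximizing over $U$ for fixed $w$ with $|w|\le\frac12$ gives $-2\int_0^1|w|\,dt$. Thus eliminating the totals makes even a linear objective nonsmooth. This is why Theorem 3.4 does not follow by applying an accelerated method to the reduced function.

**5.2.** Consider groups of similar actuators,
$$
\dot x=A(t)x+C_0(t)Su+\rho\,C_1(t)u,
$$
where $\rho>0$ measures the differences within the groups and the data are bounded in $t$. Let $f=f_1(x,t)+f_2(Su,t)$. Assume that $f_1$ and $Q$ are concave with uniformly Lipschitz gradients, that $f_2$ is concave and uniformly Lipschitz, and that $v$ and $p$ are affine functions of the state.

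A transfer $h$ changes the state by at most $c\rho\|h\|$ in the uniform norm, where $c$ depends only on $A$, $C_1$ and $T$. So we may take $L=c_1\rho^2$ and $\kappa=c_2\rho$, with $c_1,c_2$ independent of $C_0$, $f_2$ and $\mathcal U$. By Theorem 3.4, error $\varepsilon$ is reached in
$$
q+O\Big(1+\frac{\rho R}{\sqrt\varepsilon}+\frac{\rho\Lambda R}{\varepsilon}\Big)
$$
iterations. Even for $f_2=0$, the corresponding single-level bounds [16, 2] contain the norm of $C_0S+\rho C_1$ in place of $\rho$. This compares numbers of iterations; each of ours includes an aggregated problem.

**5.3.** Neither $LR^2/k^2$ nor $\kappa\Lambda R/k$ can be improved by more than a constant factor in the following model. A deterministic scheme solves $k$ problems of the form (3.6), with parameters of its choice, base points in $K$ and $0<\tau\le1$. It learns about the data only through the values of $U$, $J$, $G$ and $\Delta$ at their solutions. It then outputs a control in $K$. We adapt the classical chain construction [15, 17].

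Take $T=1$, one block of two controls, $\mathcal U=\{1\}$ and $N=k+1$. Let $\chi_1,\dots,\chi_N$ be orthogonal functions with values $\pm1$, and put
$$
\dot x_m=\chi_m(t)(u^1-u^2),\qquad x_m(0)=0,\qquad m=1,\dots,N,
$$
$$
g_1=\tfrac1N-x_1(1),\qquad g_m=x_{m-1}(1)-x_m(1)\quad(m\ge2).
$$
Consider two problems:

(i) $J=-\frac12|g|^2$, with no constraints (2.3);

(ii) $J=0$ and $G=g$.

By Bessel's inequality, a transfer $h$ changes $g$ by at most $\sqrt8\,\|h\|$. So $L=8$ in (i). In (ii), $\kappa=\sqrt8$ and $L$ may be arbitrarily small. The control in $K$ with $u^1-u^2=N^{-1}\sum_m\chi_m$ has $g=0$, so it is optimal for both problems and $J^*=0$. Its distance from $u_0=(\frac12,\frac12)$ is $R=(2N)^{-1/2}$.

Since $U=1$ is forced, each aggregated problem amounts to an evaluation at a point of $K$ chosen by the scheme. Count the output as point number $N$. After point $j$ has been chosen, select $\chi_j$ orthogonal to $\chi_1,\dots,\chi_{j-1}$ and to the functions $u^1-u^2$ of the first $j$ points. This is possible by the Hobby–Rice theorem [10]: for finitely many integrable functions on an interval, some step function with values $\pm1$ is orthogonal to all of them.

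At point $j$ we then have $x_m(1)=0$ for $m\ge j$, and hence $g_m=0$ for $m>j$. In (ii) the minimizing $y$ in (2.7) is a multiple of $g_+$. In both problems, therefore, the answer at point $j$ depends only on $\chi_1,\dots,\chi_j$, and the construction is consistent.

At the output $x_N(1)=0$, so $\sum_mg_m=1/N$ and $|g|\ge|g_+|\ge N^{-3/2}$. Consequently
$$
E\ge\frac1{2N^3}=\frac{LR^2}{8(k+1)^2}\quad\text{in (i)},\qquad
E\ge\frac{\Lambda}{N^{3/2}}=\frac{\kappa\Lambda R}{2(k+1)}\quad\text{in (ii)}.
$$

## References

[1] A. Beck, On the convergence of alternating minimization for convex programming with applications to iteratively reweighted least squares and decomposition schemes, *SIAM J. Optim.* 25 (2015) 185–209.

[2] Y. Chen, G. Lan and Y. Ouyang, Optimal primal-dual methods for a class of saddle point problems, *SIAM J. Optim.* 24 (2014) 1779–1814.

[3] A. Cutkosky, Anytime online-to-batch, optimism and acceleration, in: *Proc. ICML* (2019).

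[4] J. Diakonikolas and L. Orecchia, Alternating randomized block coordinate descent, in: *Proc. ICML* (2018); arXiv:1805.09185.

[5] S. Ding, L. Yang, L. Luo and C. Fang, Optimizing over multiple distributions under generalized quasar-convexity condition, arXiv:2407.14839 (2024).

[6] E. Even-Dar, S.M. Kakade and Y. Mansour, Online Markov decision processes, *Math. Oper. Res.* 34 (2009) 726–736.

[7] I. Fatkhullin, N. He and Y. Hu, Stochastic optimization under hidden convexity, *SIAM J. Optim.* 35 (2025) 2544–2571.

[8] I. Fatkhullin, N. He, G. Lan and F. Wolf, Global solutions to non-convex functional constrained problems with hidden convexity, arXiv:2511.10626 (2025).

[9] G. Flaspohler et al., Online learning with optimism and delay, in: *Proc. ICML* (2021).

[10] C.R. Hobby and J.R. Rice, A moment problem in $L_1$ approximation, *Proc. Amer. Math. Soc.* 16 (1965) 665–670.

[11] P. Joulani, A. Raj, A. György and C. Szepesvári, A simpler approach to accelerated optimization: iterative averaging meets optimism, in: *Proc. ICML* (2020).

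[12] I.S. Litvinchev, A two-level decomposition–aggregation approach for large-scale optimal control problems, *J. Comput. Appl. Math.* 61 (1995).

[13] I. Litvinchev and V. Tsurkov, *Aggregation in Large-Scale Optimization* (Kluwer, 2003).

[14] D. Martínez-Rubio, Smooth quasar-convex optimization with constraints, arXiv:2510.01943 (2025).

[15] A.S. Nemirovsky, Information-based complexity of linear operator equations, *J. Complexity* 8 (1992) 153–175.

[16] Yu. Nesterov, Smooth minimization of non-smooth functions, *Math. Program.* 103 (2005) 127–152.

[17] Y. Ouyang and Y. Xu, Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems, *Math. Program.* 185 (2021) 1–35.

[18] S. de Rooij, T. van Erven, P.D. Grünwald and W.M. Koolen, Follow the leader if you can, hedge if you must, *J. Mach. Learn. Res.* 15 (2014) 1281–1316.

[19] V. Roulet and A. d'Aspremont, Sharpness, restart, and acceleration, *SIAM J. Optim.* 30 (2020) 262–289.

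[20] P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, *SIAM J. Control Optim.* 38 (2000) 431–446.

[21] V.I. Tsurkov, A method of decomposition based on aggregation in block programming, *USSR Comput. Math. Math. Phys.* 19 (2) (1979) 73–86.

[22] I.Y. Vakhutinsky, L.M. Dudkin and A.A. Ryvkin, Iterative aggregation: a new approach to the solution of large-scale problems, *Econometrica* 47 (1979) 821–842.

[23] P.H. Zipkin, Bounds on the effect of aggregating variables in linear programs, *Oper. Res.* 28 (1980) 403–418.
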